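# Private Edge Learning over Lossy Wiretaps: Differential Coding Turns Missed Packets into Trusted-Server Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning algorithms for wireless edge networks often save bandwidth by sending sparse differences of local models, and protect data by adding Gaussian noise. The SDM-DSGD method of Zhang, Fang, Liu and Zhu does both, and it was analyzed against an eavesdropper that decodes every packet. We ask what happens when the eavesdropper listens to all $n$ nodes but misses a fraction $q>0$ of their packets. For smooth non-convex losses on any connected network, we obtain three results.

i) For small step-sizes, the privacy loss is multiplied, up to logarithms, by at most the return probability of a random walk that takes one step per missed update. For every $q>0$, the factor tends to $1/n$ in long runs. For dense messages, this limit is exact, and the whole law is tight up to logarithms on bounded-degree networks.

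ii) With $m$ records per node, the unmodified algorithm reaches squared gradient norm $O(\sqrt{d\log(1/\delta)}/(nm\epsilon))$ at every sparsity level. This is the rate of private gradient descent with a trusted server.

iii) Both ingredients are needed. If nodes send model values instead of differences, the same iterates gain only a constant factor when $q$ is small. If $q=0$, no protocol without shared secrets attains this rate in general.

## 1 Introduction

In edge learning, devices keep their data and train a common model by exchanging messages with their neighbors over the air. The messages must be short, because bandwidth is scarce, and private, because anyone nearby can listen. Zhang, Fang, Liu and Zhu [1] addressed both needs with SDM-DSGD. Building on difference compression [2], each node masks its gradient with Gaussian noise and broadcasts a random sparse *increment* of its model. Its neighbors recover the model by summing the increments.

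Summing increments works only for a receiver that gets all of them. A neighbor can ask for a retransmission, but a passive eavesdropper cannot. This suggests a question: *how private is SDM-DSGD against an eavesdropper that hears almost everything, but not quite?*

One might expect that missing one packet in a thousand reduces the privacy loss by about one part in a thousand. We show that, in a long run, it divides the loss by the number of nodes. The analysis faces two obstacles. i) A missed packet is not deleted from the experiment, because it influences later packets through the consensus step. ii) After the first miss, gradients are evaluated at models that the eavesdropper does not know, so round-by-round composition does not capture the gain.

Our main results are as follows.

- **A random-walk law for privacy.** Over $T$ rounds with transmit probability $p$, the eavesdropper misses about $qpT$ updates of each coordinate of each node. We bound the privacy loss by the full-transcript loss times the return probability of a random walk of about that length, plus a term that vanishes with the step-size (Theorem 1). The bound holds for finite $T$ and covers minibatches. It remains valid if all local models are published at one time.

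- **Matching attacks.** For $p=1$, the limit $1/n$ is exact. On bounded-degree networks, the dependence on $q$, $T$ and the topology is correct up to logarithms (Theorem 2).

- **Trusted-server accuracy with no change to the algorithm.** For every $q>0$ and $p>0$, SDM-DSGD attains the utility bound of centralized private gradient descent on all $nm$ records (Theorem 3). It uses no keys, correlated noise or extra types of message.

- **A design guideline.** Sending values and sending increments are equivalent for the neighbors, yet their privacy losses differ by a factor of order $n$ (Proposition 4). Against a perfect eavesdropper, our accuracy is out of reach for every protocol without shared secrets (Proposition 5).

Section 2 discusses earlier work and Section 3 recalls the definitions. Section 4 presents the model and the results, Section 5 evaluates the law on standard networks, and Section 6 concludes. All proofs are in the appendix.

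## 2 Related Work

Most analyses of private decentralized learning give the whole transcript to the adversary, from [1] to recent work such as [6]. Their guarantees also hold against a lossy eavesdropper, so they are our baseline. Write $X=\sqrt{d\log(1/\delta)}/(\sqrt n\,m\epsilon)$. PrivSGP-VR [3] reaches squared gradient norm $O(X)$, and the compressed method SoteriaFL [4] reaches $O(X/\sqrt p)$. Variance reduction gives $O(X^{4/3})$ [5]. All these bounds are vacuous when $X\ge1$.

Our bound is $O(X/\sqrt n)$, the rate of private gradient descent with a trusted server [7]. It improves the first two bounds by a factor of at least $\sqrt n$, and it improves the third whenever $X\gg n^{-3/2}$. We do not claim the faster variance-reduced rate available to a trusted server [8].

A second line of work studies an adversary that sees only a small part of the network [9, 10, 11]. Bellet et al. [10] express the privacy of linear views through matrix factorization. Koskela and Kulkarni [11] obtain a factor $1/n$ for an observer of one node, under a spectral condition. They point out that gradients evaluated at unobserved models are not necessarily covered by these guarantees. Our adversary hears nearly all the traffic of every node, and our proof covers such gradients.

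Central accuracy can also be engineered by adding a protocol layer. Allouah et al. [12] cancel noise using pairwise secrets, and such secrets can be distilled from an eavesdropper's channel errors [14]. Sabater et al. [13] design an averaging protocol with temporally correlated noise that resists an adversary who sees a subset of the messages. We show that, under packet loss, an existing optimizer with independent noise needs no such layer.

The closest idea comes from control theory. Tsiamis, Gatsis and Pappas [15] observed that one missed increment can permanently damage an eavesdropper's state estimate. Maity and Mai [16] carried this to distributed optimization and contrasted sending states with sending increments. They compute the mean-square error of a class of linear estimators of the *model*. We prove differential privacy of the *data* against every test. To our knowledge, the random-walk law and the factor $n$ under arbitrarily small packet loss are new. Our proof shifts the noise to hide a change in the data, an idea familiar from privacy amplification by iteration [17].

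## 3 Gaussian Privacy and Return Probabilities: A Primer

**1) Differential Privacy.** Two datasets are adjacent if one record at one node is replaced. Let $P$ and $P'$ be the laws of the adversary's view under adjacent datasets $\mathcal D$ and $\mathcal D'$.

**Definition 1 (Privacy profile).** The profile of the pair is
$$\delta_{\mathcal D,\mathcal D'}(\epsilon)=\sup_O\,\big[P(O)-e^\epsilon P'(O)\big].$$
The view is $(\epsilon,\delta)$-DP if this is at most $\delta$ for every adjacent pair.

Let $\mathsf Z$ be standard normal. The profile of $N(\mu,1)$ against $N(0,1)$ is
$$\delta_\mu(\epsilon)=\mathbb E\big(1-e^{\epsilon-\mu^2/2+\mu\mathsf Z}\big)_+ ,$$
and it increases with $\mu$ [18]. We call $\mu^2$ the *privacy loss*.

**2) Return Probabilities.** Let $W$ be a symmetric, nonnegative, doubly stochastic matrix whose graph on $n\ge2$ nodes is connected. Put $A=I-W$. Its eigenvalues lie in $[0,2]$, and we write $\lambda$ for the smallest nonzero one.

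**Definition 2 (Return probability).** For $J\ge0$, let $\rho_i(J)=[(I+JA)^{-1}]_{ii}$.

This is the probability that the walk with transition matrix $W$, started at $i$, is at $i$ after a geometric number of steps with mean $J$. The spectral decomposition gives
$$\frac{1}{2(1+2J)}\le\rho_i(J)-\frac1n\le\frac1{1+\lambda J}.\tag{1}$$
Thus $\rho_i$ decreases from $1$ to $1/n$.

Throughout, $\|\cdot\|$ is the Euclidean norm of all entries of an array, $\circ$ is the entrywise product, and $C,c$ are positive universal constants.

## 4 Sparse Differential Gaussian Masking over a Lossy Wiretap

### 4.1 Problem Formulation

Node $j$ holds $m$ records, and $f_j$ is the average of the losses $f(\cdot;z)$ over them. The nodes seek a stationary point of $F=\frac1n\sum_jf_j$ on $\mathbb R^d$.

In each round $t=0,\dots,T-1$, every node broadcasts one packet. As in [1], its neighbors receive the packet reliably. Let $E_t(j)=1$ if the eavesdropper misses the packet of node $j$ in round $t$, and $E_t(j)=0$ otherwise.

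**Definition 3 (Lossy eavesdropper).** The eavesdropper is *$q$-lossy* if $E$ is independent of the data and of the algorithm's randomness, and
$$\Pr\big(E_t(j)=1\mid E_0,\dots,E_{t-1}\big)\ge q\quad\text{for all }t,j.$$
Its view consists of $E$, all packets that it hears, and the sparsity patterns of all packets, including the missed ones. The view also contains a time $s\in\{0,\dots,T\}$, chosen independently of everything else, and all $n$ local models at time $s$.

Losses may be correlated across nodes. The snapshot at time $s$ accounts for publishing the trained model.

### 4.2 The SDM-DSGD Algorithm

Let $x_t\in\mathbb R^{n\times d}$ have the local models $x_t(j)$ as rows, and let $\bar x_t$ be their average.

---

**Algorithm 1: SDM-DSGD [1].** Start from $x_0=0$. In round $t$, each node $j$ does the following.

1. It computes the average gradient $g_t(j)$ at $x_t(j)$ over a uniformly random subset of $b$ of its records.
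2. It draws $Z_t(j)\sim N(0,I_d)$ and a mask $B_t(j)$ with independent Bernoulli$(p)$ entries.
3. It broadcasts the following increment and adds it to its own model:
$$-\frac\theta p\,B_t(j)\circ\Big((Ax_t)(j)+\gamma\big(g_t(j)+\sigma Z_t(j)\big)\Big).$$

---

We assume $\kappa:=\theta/p\in[1/3,1/2]$. This includes the choice of $\theta$ in [1] when $\gamma L\le1$, where $L$ is the smoothness constant below. With $y_t=x_t/\gamma$, the update reads
$$y_{t+1}=y_t-\kappa B_t\circ(Ay_t+g_t+\sigma Z_t).\tag{2}$$

**Remark 1.** Equation (2) shows why missed packets help. Suppose a change of record adds a vector $\varphi$ to the gradient of node $i$. Against a perfect eavesdropper, the noise of node $i$ must absorb $\varphi$ in every round.

A missed increment, however, can leave an offset $v$ in the models, and the consensus term turns that offset into a lasting force $Av$. The noise then has to absorb only $e_i\varphi^\top+Av$. Each time every node has lost an update, we can adjust $v$ to spread this discrepancy by one step of a random walk. Eventually each node absorbs $\varphi/n$, at a total squared cost of $\|\varphi\|^2/n$.

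### 4.3 Main Theoretical Results

We use two of the assumptions of [1].

**Assumption 1.** For every record $z$, the gradient $\nabla f(\cdot;z)$ is $L$-Lipschitz, and each of its coordinates is at most $G/\sqrt d$ in absolute value.

Define
$$M=pT,\qquad S=\frac{2G}{m},\qquad \mu_0=\frac{S\sqrt M}{\sigma}.$$
Each node sends $dM$ numbers in expectation. Up to a constant, $\mu_0^2$ is the privacy loss that [1] obtains for the full transcript with full batches.¹

**1) Privacy Analysis.** For $\beta\in(0,1)$, set
$$\ell=\log\frac{16n^2dT^2}{\lambda\beta},\qquad N=\ell\Big(\frac1q+\frac3\lambda\Big),\qquad \chi=\gamma L\Big(N+\frac\sigma G\sqrt{Nd\ell}\Big).$$
Let $\epsilon_1=0$ if $b=m$, and otherwise let
$$\epsilon_1=C\Big(\frac{G\ell}{b\sigma}+\frac{G^2\sqrt{M\ell}}{mb\sigma^2}\Big).$$

**Theorem 1 (Privacy under Packet Loss).** *Let Assumption 1 hold, and suppose $M\ge\ell$ and $\epsilon_1\le1$. Let $\mathcal D,\mathcal D'$ be adjacent and differ at node $i$. Put*
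$$\mu=\mu_0\left(\frac1{\sqrt n}+C\sqrt{\rho_i\Big(\frac{qM}{\ell}\Big)-\frac1n}+\frac{C\chi}{\lambda}\right).\tag{3}$$
*Then, for every $q$-lossy eavesdropper and every $\epsilon\ge0$,*
$$\delta_{\mathcal D,\mathcal D'}(\epsilon+2\epsilon_1)\le e^{\epsilon_1}\big(\delta_\mu(\epsilon)+3e^\epsilon\beta\big).$$

**Remark 2.** The term $\chi$ measures how much the gradient changes between missed updates. It is zero for linear losses. Whenever it is negligible, (3) gives $\mu^2=O\big(\mu_0^2\rho_i(qM/\ell)\big)$.

Training under a fixed privacy budget uses $\sigma\propto\sqrt T$ and $\gamma\propto1/T$. With this scaling and $\beta=1/T$, both $\epsilon_1$ and the last two terms in the parentheses of (3) tend to zero as $T\to\infty$. Hence $\mu^2/\mu_0^2\to1/n$ for every $q>0$, whereas the ratio is $1$ for a perfect eavesdropper.

For lower bounds we use the *linear pair at node $i$*. The loss is $f(x;z)=\langle z,x\rangle$, and all records are zero except one at node $i$. That record is $-G\mathbf 1/\sqrt d$ in $\mathcal D$ and $G\mathbf 1/\sqrt d$ in $\mathcal D'$. Let $\mathcal N_j$ consist of $j$ and its neighbors, and put $\nu=\max_j|\mathcal N_j|$ and $a_{\min}=\min_jA_{jj}$.

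**Theorem 2 (Matching Attacks).** *Let $p=1$, $b=m$ and $s=T$, and let packets be missed independently with probability $q\in(0,1]$. For the linear pair at node $i$ and every $\epsilon\ge0$,*

*(i) $\delta_{\mathcal D,\mathcal D'}(\epsilon)\ge\delta_{\mu_0/\sqrt n}(\epsilon)$;*

*(ii) $\delta_{\mathcal D,\mathcal D'}(\epsilon)\ge\frac12\delta_{\mu_*}(\epsilon)$, where*
$$\mu_*^2=\frac{c\,a_{\min}^2}{\nu\log(2/q)}\;\mu_0^2\,\rho_i(qT).$$

**Remark 3.** Part (i) shows that the leading term of (3) is exact, including its constant. Since $\rho_i(J/\ell)\le\ell\rho_i(J)$, part (ii) matches (3) up to logarithms when $\nu$ and $1/a_{\min}$ are bounded. This holds for every $q$, every horizon and every node.

**2) Convergence Analysis.** Let $\Delta\ge F(0)-\inf F$ be finite, and assume $L,\Delta>0$. The next bound depends on $p$ and $T$ only through $M$, as $\mu_0$ does.

**Lemma 1 (Convergence).** *Under Assumption 1, if $\gamma L\le1$, then with $\Gamma=G^2+d\sigma^2$,*
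$$\frac1T\sum_{t<T}\mathbb E\|\nabla F(\bar x_t)\|^2\le\frac{6\Delta}{\gamma M}+\frac{2\gamma L\Gamma}{n}+\frac{\gamma^2L^2\Gamma}{\lambda^2}.$$

Combining it with Theorem 1 gives the trade-off.

**Theorem 3 (Training-Privacy Trade-off).** *Let Assumption 1 hold, and let $\epsilon\in(0,1]$, $\delta\in(0,1/2)$ and $\beta=\delta/10$. Set*
$$\bar\mu=\frac{\epsilon}{4\sqrt{\log(4/\delta)}},\qquad U=\frac{G\sqrt{L\Delta d}}{nm\bar\mu},\qquad \sigma=\frac{4G\sqrt M}{m\sqrt n\,\bar\mu},\qquad \gamma=\frac{\Delta}{4MU}.$$
*Suppose that*
$$M\ge C\ell^2\left[\Big(\frac1q+\frac1\lambda\Big)\frac{n}{\lambda^2}\Big(1+\frac{L\Delta}{U}+\frac{nL\Delta}{G^2}\Big)+\frac{nm^2}{d}+\Big(\frac{nm}{b}\Big)^2\right].\tag{4}$$
*Then Algorithm 1 is $(\epsilon,\delta)$-DP against every $q$-lossy eavesdropper. For $s$ uniform on $\{0,\dots,T-1\}$, the published model satisfies*
$$\mathbb E\|\nabla F(\bar x_s)\|^2\le42\,U=O\left(\frac{G\sqrt{L\Delta\,d\log(1/\delta)}}{nm\epsilon}\right).$$

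**Remark 4.** Condition (4) holds for all large $T$, because $\ell$ is logarithmic in $T$. The accuracy does not depend on $q$, $p$ or the network. These affect only the length of the run. With the other parameters fixed, $q$ may even tend to zero like $(\log T)^2/T$.

**3) Insights for the Design of Private Messages.** Consider the alternative design in which a node sends the *new values* of its active coordinates. We call this *state coding*. It produces the same iterates and sends equally many numbers.

**Proposition 4 (State Coding).** *Let $b=m$ and $dM\ge16$. Suppose each packet is missed with probability at most $1/(8(\nu+1))$, independently of the algorithm's randomness. Under state coding, the linear pair satisfies $\delta_{\mathcal D,\mathcal D'}(\epsilon)\ge\frac14\delta_{\mu_0/2}(\epsilon)$ for every $\epsilon\ge0$.*

So state coding retains a constant fraction of the full privacy loss, however long the run is. Nodes that want the amplification should send increments, and should repair a neighbor's losses by retransmitting increments rather than model values.

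The last result shows that some imperfection of the eavesdropper is necessary. It is a packing argument of a standard kind for local privacy (cf. [21]).

**Proposition 5 (Perfect Eavesdropper).** *Let $m=1$, $d\ge32n$, $\epsilon\le1$ and $\delta\le1/(8n)$. Consider any interactive protocol in which the nodes have independent private randomness, the full transcript is $(\epsilon,\delta)$-DP, and the output $\hat x$ is a function of the transcript. There is an instance satisfying Assumption 1, with $\Delta=G^2/(8L)$, on which $\mathbb E\|\nabla F(\hat x)\|^2\ge G^2/32$.*

For $d=32n$, $\epsilon=1$ and $\delta=1/(8n)$, Theorem 3 gives error $O(G^2\sqrt{\log n/n})$ on the same instances, for any $q>0$.

¹ For $b<m$, Theorem 1 of [1] states a further factor $(b/m)^2$. That factor comes from applying subsampling amplification with the full-gradient sensitivity $2G/m$, where the minibatch sensitivity $2G/b$ is required. We therefore compare with the case $b=m$, and we use none of the theorems of [1].

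## 5 Evaluation on Standard Networks

Our evaluation is analytic, and we report no experiments. On a vertex-transitive network with uniform weights, $\rho_i(J)=\frac1n\sum_a(1+Ja)^{-1}$, where the sum is over the eigenvalues of $A$. Take constant edge weights. The eigenvalues are then of order $k^2/n^2$ on a ring and $(k_1^2+k_2^2)/n$ on a square torus. Summing them, and using (1) for expanders, gives the following orders.

| Network | Factor $\rho_i(J)$ | Missed updates $J$ at which it reaches $O(1/n)$ |
|---|---|---|
| Bounded-degree expander | $\frac1n+\frac1{1+J}$ | $n$ |
| Square torus | $\frac1n+\frac{\log(2+J)}{1+J}$ | $n\log n$ |
| Ring | $\frac1n+\frac1{\sqrt{1+J}}$ | $n^2$ |

For linear losses, $p=1$ and independent packet losses, Theorems 1 and 2 show that these counts are necessary and sufficient up to logarithms. The gain is governed by the *number* of missed packets per node, not by their fraction.

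## 6 Conclusion

Differential coding was introduced to save bandwidth. We showed that it also lets the independent Gaussian masks of the whole network protect each record, once an eavesdropper misses some packets. The size of the gain follows a random walk on the network, and long runs reach the accuracy of trusted-server gradient descent.

The guarantee concerns an outside listener whose losses are independent of the data. It does not cover a participating node, which hears its neighbors perfectly. Our lower bound in $q$ is proved only for $p=1$ and loses a degree factor, and we have not optimized condition (4).

## A Proofs of the Main Results

### A.1 Three Tools

The first lemma is a form of fully adaptive Gaussian composition [19]. We include its proof for completeness.

**Lemma 2 (Adapted Shifts).** *Let $Z=(Z_t)$ be a finite sequence of independent standard Gaussian arrays, and let $h_t$ be a function of $Z_0,\dots,Z_{t-1}$. For every measurable $O$,*
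$$\Pr\big(Z-h\in O,\ \|h\|\le\mu\big)\le e^\epsilon\Pr(Z\in O)+\delta_\mu(\epsilon).$$

*Proof.* Set $h_t=0$ from the first round in which the cumulative squared norm would exceed $\mu^2$. Append one more Gaussian coordinate, with a shift that makes $\|h\|=\mu$ surely. On the event in the statement, the original shifts are unchanged.

Let $Y=\sum_t\langle h_t,Z_t\rangle$. Successive conditioning gives $\mathbb Ee^{uY-u^2\mu^2/2}=1$ for all real $u$, so $Y\sim N(0,\mu^2)$. Under the measure with density $e^{Y-\mu^2/2}$, the sequence $Z-h$ is standard Gaussian. Therefore
$$\Pr(Z-h\in O)-e^\epsilon\Pr(Z\in O)=\mathbb E\big[\mathbf 1_{\{Z-h\in O\}}(1-e^{\epsilon+Y-\mu^2/2})\big]\le\delta_\mu(\epsilon).\qquad\square$$

**Lemma 3 (Adapted Sums).** *Let $X_t\in[0,K]$ be adapted, and let $V>0$. The probability that both $\sum_t\mathbb E[X_t\mid\text{past}]\le V$ and $\sum_tX_t>(\sqrt V+\sqrt{K\ell})^2$ is at most $e^{-\ell}$.*

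*Proof.* Freedman's inequality [20] states that a martingale with increments bounded by $K$ exceeds $u$, while its predictable variance is at most $v$, with probability at most $\exp(-u^2/(2v+2Ku/3))$. Take $v=KV$ and $u=2\sqrt{KV\ell}+K\ell$. $\square$

The next inequality uses the consensus part of the Lyapunov function of [1].

**Lemma 4 (Energy).** *Let $y,\xi\in\mathbb R^n$, let $B$ be a diagonal $0$–$1$ matrix, and let $y^+=y-\kappa B(Ay+\xi)$. Then*
$$(y^+)^\top Ay^+\le y^\top Ay-\kappa\|BAy\|^2+\kappa\|B\xi\|^2 .$$

*Proof.* Since $\kappa A\preceq I$, the left side is at most
$$y^\top Ay-2\kappa\langle BAy,B(Ay+\xi)\rangle+\kappa\|B(Ay+\xi)\|^2.$$
Expanding the square gives the claim. $\square$

### A.2 Proof of Theorem 1

Let $z$ and $z'$ be the differing records, and put $\varphi(x)=(\nabla f(x;z')-\nabla f(x;z))/m$. This map is $(2L/m)$-Lipschitz, and its coordinates are at most $S/\sqrt d$ in absolute value.

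**Step 1: Averaging out one sampling coin.** If $b=m$, the *averaged run* is the true run, and no comparison is needed.

Otherwise, generate each batch of node $i$ as follows. Draw an ordered tuple of $b$ distinct records from the $m-1$ common ones. Draw $I_t\sim\text{Bernoulli}(b/m)$, and if $I_t=1$, replace the last record of the tuple by the differing one. This yields a uniform batch, and its gradient is affine in $I_t$. The averaged run replaces $I_t$ by $b/m$ in that affine expression.

We claim that, for either dataset, the laws of the view satisfy
$$P_{\rm true}(O)\le e^{\epsilon_1}P_{\rm avg}(O)+\beta,\qquad P_{\rm avg}(O)\le e^{\epsilon_1}P_{\rm true}(O)+\beta.\tag{5}$$

Condition on the past trajectory, the tuple and the mask. The density ratio of the packet of node $i$, true to averaged, is
$$R(\mathsf Z)=\mathbb E_{I_t}\,e^{\omega\mathsf Z-\omega^2/2},\qquad \omega=(I_t-b/m)\,a.$$
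Here $\mathsf Z$ is standard normal under the averaged run, and $a\ge0$ satisfies $a^2\le(2G/(b\sigma))^2\,\|B_t(i)\|^2/d$.

Suppose $a\le1$ and $|u|a\le1$. Since $\mathbb E\omega=0$ and $\mathbb E\omega^2\le(b/m)a^2$, Taylor's theorem in $\omega$ gives
$$|R-1|\le\tfrac12(b/m)a^2(|\mathsf Z|+1)^2e^{|\mathsf Z|}.$$
Also $|\log R|\le a(|\mathsf Z|+1)$, so a second Taylor expansion gives
$$R^u\le1+u(R-1)+\tfrac12|u(u-1)|\,(R-1)^2e^{3(|\mathsf Z|+1)}.$$
As $\mathbb ER=1$, we get $\mathbb ER^u\le1+C|u(u-1)|(b/m)^2a^4$. The mean of $a^4$ over the mask is at most $16pG^4/(b\sigma)^4$. Hence the product $\Lambda$ of the ratios over all rounds satisfies
$$\mathbb E_{\rm avg}\Lambda^u\le\exp\Big(C|u(u-1)|\frac{MG^4}{m^2b^2\sigma^4}\Big).$$

Apply this with $u=1+2\ell/\epsilon_1$ and with $u=-2\ell/\epsilon_1$. For a large enough constant in the definition of $\epsilon_1$, the conditions on $a$ hold and the right side is at most $e^\ell$. Markov's inequality then gives
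$$P_{\rm true}(\Lambda>e^{\epsilon_1})\le e^{-\ell},\qquad P_{\rm avg}(\Lambda<e^{-\epsilon_1})\le e^{-\ell}.$$
Since $e^{-\ell}\le\beta$, this proves (5).

It now suffices to prove
$$P_{\rm avg}(O)\le e^\epsilon P'_{\rm avg}(O)+\delta_\mu(\epsilon)+\beta,\tag{6}$$
because chaining (5), (6) and (5) gives the theorem.

Use the same tuples, and the same batches at the other nodes, for both datasets. The gradient maps $g_t,g_t'$ of the two averaged runs are then $L$-Lipschitz, have entries bounded by $G/\sqrt d$, and satisfy
$$g_t'(x)-g_t(x)=e_i\,\varphi(x(i))^\top .\tag{7}$$
From now on, $x_t=\gamma y_t$ is the averaged run on $\mathcal D$, and $\varphi_t=\varphi(x_t(i))$.

**Step 2: The gradient difference moves slowly.** Put $\tau'=\lceil N/p\rceil$. We show that, except with probability $(4n^2dT/\lambda+3dT^2)e^{-\ell}$,
$$\|\varphi_t-\varphi_{t'}\|\le15S\chi\quad\text{whenever }|t-t'|\le2\tau'.\tag{8}$$

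Fix a coordinate $k$. In this step, $y_t,g_t,Z_t$ denote $k$-th columns, and $B_t$ is the diagonal matrix of the $k$-th column of the mask. The matrices $Q_t=I-\kappa B_tA$ are row-stochastic. Write $\Phi_{t,u}=Q_{t-1}\cdots Q_u$, with $\Phi_{u,u}=I$.

Divide time into blocks of length $\tau'$, and let $\Phi$ be the product over one complete block. Lemma 4 with $\xi=0$, together with $\|Ay\|^2\ge\lambda y^\top Ay$, gives
$$\mathbb E\operatorname{tr}(\Phi^\top A\Phi)\le n(1-\kappa p\lambda)^{\tau'}\le ne^{-\ell}.$$
For a row vector $\alpha$ whose entries sum to zero,
$$\|\alpha\Phi\|_1\le\sqrt n\,\|\alpha\|\,\big\|(I-\tfrac1n\mathbf 1\mathbf 1^\top)\Phi\big\|\le\|\alpha\|_1\sqrt{n\operatorname{tr}(\Phi^\top A\Phi)/\lambda}.$$
By Markov's inequality, except with probability $4n^2dTe^{-\ell}/\lambda$, every complete block in every coordinate at least halves the $\ell_1$-norm of all such vectors. Call this event $\mathcal G_0$.

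Fix $t'<t\le t'+2\tau'$. By (2),
$$y_t(i)-y_{t'}(i)=-\kappa\sum_{u<t}\alpha_uB_u(g_u+\sigma Z_u),\qquad \alpha_u=e_i^\top\Phi_{t,u+1}-\mathbf 1_{\{u<t'\}}\,e_i^\top\Phi_{t',u+1}.$$
The entries of $\alpha_u$ lie in $[-1,1]$, and $\|\alpha_u\|_1\le2$. For $u\ge t'$ we have $\|\alpha_u\|_1=1$. For $u<t'$ we have $\alpha_u=(e_i^\top\Phi_{t,t'}-e_i^\top)\Phi_{t',u+1}$, and the first factor sums to zero. So on $\mathcal G_0$,
$$\sum_u\|\alpha_u\|_1\le2\tau'+2\Big(2\tau'+\tau'\sum_{l\ge1}2^{-l}\Big)=8\tau'.$$

The vector $\alpha_u$ depends only on masks after round $u$. We may therefore apply Lemma 3 in reverse time to $X_u=\|\alpha_uB_u\|_1$, with $K=2$ and $V=16N\ge8p\tau'$. On $\mathcal G_0$, outside an event of probability $e^{-\ell}$, this gives $\sum_u\|\alpha_uB_u\|_1\le30N$.

In that case the gradient part of $y_t(i)-y_{t'}(i)$ is at most $15NG/\sqrt d$ in absolute value. Given the masks, the noise part is a centered Gaussian with variance at most $7.5N\sigma^2$. Its absolute value exceeds $4\sigma\sqrt{N\ell}$ with probability at most $2e^{-\ell}$.

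A union bound over the at most $dT^2$ triples $(k,t,t')$ yields
$$\|x_t(i)-x_{t'}(i)\|\le\gamma\big(15NG+4\sigma\sqrt{Nd\ell}\big).$$
Multiplying by $2L/m$ proves (8).

**Step 3: A coupling that changes only missed packets.** For $u\ge0$, define
$$\zeta_u=(I-A/2)^u\big(e_i-\tfrac1n\mathbf 1\big),\qquad w_u=-\tfrac12\sum_{u'<u}\zeta_{u'} .$$
Telescoping and the spectral decomposition give
$$e_i+Aw_u=\tfrac1n\mathbf 1+\zeta_u,\qquad \|w_u\|\le1/\lambda,\qquad\|\zeta_u\|\le1.\tag{9}$$

Let $\tau=\lceil\ell/(pq)\rceil$, so that $\tau\le\tau'$. *Epoch* $r$ consists of the rounds $t<T$ with $\lfloor t/\tau\rfloor=r$. Put $r^*=\lfloor s/\tau\rfloor$, and let $u(r)$ be the distance from $r$ to the set $\{-1,r^*-1,r^*\}$. Define the targets
$$V_{-1}=0,\qquad V_r=w_{u(r)}\varphi_{r\tau}^\top .$$
Set $v_0=0$. For $t$ in epoch $r$, let
$$v_{t+1}(j,k)=\begin{cases}V_r(j,k)&\text{if }B_t(j,k)E_t(j)=1,\\ v_t(j,k)&\text{otherwise.}\end{cases}$$

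Let $\mathcal G_1$ be the event that, in every complete epoch, each pair $(j,k)$ has a round with $B_t(j,k)E_t(j)=1$. It fails with probability at most $ndT(1-pq)^\tau\le ndTe^{-\ell}$.

On $\mathcal G_1$, epoch $r$ starts with $v=V_{r-1}$, and each entry switches at most once to its value in $V_r$. The targets of epochs $r^*-1$ and $r^*$ are zero, so $v_s=0$.

Now put $x_t'=\gamma(y_t+v_t)$ and
$$h_t=B_t\circ\big(Av_t+g_t'(x_t')-g_t(x_t)\big)+(v_{t+1}-v_t)/\kappa .$$
Substitution in (2) shows that $x'$ is the averaged run on $\mathcal D'$ with noise $Z-h/\sigma$. The offset $v$ changes only in missed packets. Hence, on $\mathcal G_1$, the two runs produce the same view, including the snapshot.

Given $B$, $E$, $s$ and the batch variables, $h_t$ depends only on $Z_0,\dots,Z_{t-1}$. Apply Lemma 2 conditionally and then average. Inequality (6) follows once we show that, with probability at least $1-\beta$, the event $\mathcal G_1$ holds and $\|h\|\le\sigma\mu$.

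**Step 4: The cost of the coupling.** Write
$$h_t=B_t\circ\big(\tfrac1n\mathbf 1\varphi_t^\top\big)+B_t\circ Y_t+(v_{t+1}-v_t)/\kappa,\tag{10}$$
where $Y_t=Av_t+g_t'(x_t')-g_t(x_t)-\frac1n\mathbf 1\varphi_t^\top$. Put
$$u_r=\min\{u(r-1),u(r)\},\qquad \eta_r=\|\zeta_{u_r}\|+\chi/\lambda,\qquad \bar\rho=\rho_i(qM/\ell)-\tfrac1n .$$

Assume that $\mathcal G_1$ and (8) hold, and let $t$ be in epoch $r$. For $r'\in\{r-1,r\}$ we have $u(r')\in\{u_r,u_r+1\}$, so
$$\|V_{r'}-w_{u_r}\varphi_t^\top\|\le15S\chi/\lambda+\tfrac12S\|\zeta_{u_r}\|\le15S\eta_r .$$
Each entry of $v_t$ is taken from $V_{r-1}$ or $V_r$. It follows that
$$\|v_t-w_{u_r}\varphi_t^\top\|\le CS\eta_r,\qquad\|V_r-V_{r-1}\|\le CS\eta_r,\qquad\|v_t\|\le2S/\lambda .$$
By (7) and (9),
$$Y_t=\zeta_{u_r}\varphi_t^\top+A(v_t-w_{u_r}\varphi_t^\top)+\big(g_t'(x_t')-g_t'(x_t)\big).$$
The last term has norm at most $\gamma L\|v_t\|\le2S\chi/\lambda$. Therefore $\|Y_t\|\le C_1S\eta_r$ for a universal constant $C_1$.

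We next sum over time. The function $u(\cdot)$ takes each value at most three times on $r\ge-1$, so $u_r$ takes each value in at most six epochs. For a nonzero eigenvalue $a$ of $A$, this gives
$$\sum_{t<T}(1-a/2)^{2u_{\lfloor t/\tau\rfloor}}\le\min\Big\{T,\frac{12\tau}{a}\Big\}\le\frac{CT}{1+aqM/\ell}.$$
Expanding $\zeta_u$ in eigenvectors of $A$, we obtain
$$p\sum_{t<T}\eta_{\lfloor t/\tau\rfloor}^2\le C\Sigma,\qquad\text{where }\Sigma=M\big(\bar\rho+\chi^2/\lambda^2\big).$$
By (1) and $M\ge\ell$, we have $M\bar\rho\ge\ell/6$. Hence also $\ell(1+\chi/\lambda)^2\le C\Sigma$.

The three terms of (10) are now bounded as follows.

- *First term.* By Lemma 3, except with probability $e^{-\ell}$, at most $(\sqrt{ndM}+\sqrt\ell)^2$ mask entries equal one. Each contributes at most $S^2/(n^2d)$ to the squared norm. The norm is thus at most $S\sqrt{M/n}+CS\sqrt\Sigma$.

- *Second term.* The array $Y_t$ is determined before $B_t$ is drawn. Apply Lemma 3 to $\|B_t\circ Y_t\|^2\mathbf 1_{\{\|Y_t\|\le C_1S\eta_r\}}$, which is at most $C_1^2S^2(1+\chi/\lambda)^2$. Except with probability $e^{-\ell}$, the sum over $t$ is at most $CS^2\Sigma$. Under our assumptions all the indicators equal one.

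- *Third term.* Its squared norm is at most $9\sum_r\|V_r-V_{r-1}\|^2\le CS^2\sum_r\eta_r^2$. Since $p\tau\ge1$, the complete epochs contribute at most $C\Sigma$ to the last sum. A final incomplete epoch contributes at most $(1+\chi/\lambda)^2\le C\Sigma$.

Thus $\|h\|\le S\sqrt{M/n}+CS\sqrt\Sigma\le\sigma\mu$. Since $\lambda\le2$, the total failure probability is at most
$$\big(4n^2dT/\lambda+3dT^2+ndT+2\big)e^{-\ell}\le\beta .$$
This proves (6) and the theorem. $\square$

### A.3 Proof of Theorem 2

**Step 1: A least-squares problem.** Given $E$, the view is a linear image of $(g+\sigma Z_t)_t$, where $g$ is the constant gradient array. Observing it is equivalent to observing the orthogonal projection onto the complement of the kernel of that map (cf. [11]). The conditional profile is therefore $\delta_{\mu_E}$, where $\sigma\mu_E$ is the distance from $(g'-g)_t$ to the kernel.

Each of the $d$ coordinates poses the same problem, with $g'-g=(S/\sqrt d)e_i$. Hence $\mu_E^2=\mu_0^2\,\mathcal C/T$, where $\mathcal C$ is the minimum of $\sum_t\|h_t\|^2$ over sequences in $\mathbb R^n$ satisfying
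$$\dot v_t:=v_{t+1}-v_t=-\kappa(Av_t+e_i-h_t),\qquad v_0=v_T=0,\qquad \dot v_t(j)=0\ \text{ if }E_t(j)=0 .$$
Since $E$ is part of the view, $\delta_{\mathcal D,\mathcal D'}=\mathbb E\,\delta_{\mu_E}$. Fix a minimizer $(h,v)$.

**Step 2: Proof of (i).** Let $Q=I-\kappa A$, whose eigenvalues lie in $[0,1]$. Put $R_0=\sum_{t<T}[Q^t]_{ii}$. Then $R_0\ge\max\{1,T/n\}$ and $\sum_{t<T}\|Q^te_i\|^2\le R_0$. The constraint $v_T(i)=0$ gives
$$R_0=\sum_t\langle Q^{T-1-t}e_i,h_t\rangle\le\sqrt{R_0\,\mathcal C}.$$
So $\mathcal C\ge R_0\ge T/n$, which proves (i).

We also need a bound on $\dot v$. By linearity, $\dot v$ is the sum of the responses to the inputs $e_i$ and $-h$. The first response is $(-\kappa Q^te_i)_t$, of norm at most $\kappa\sqrt{\mathcal C}$. Summing Lemma 4 over $t$ shows that the second has norm at most $2\kappa\sqrt{\mathcal C}$. Hence
$$\|\dot v\|^2\le\tfrac94\,\mathcal C.\tag{11}$$

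**Step 3: Isolated jumps are expensive.** For a missed packet $(t,j)$, let $K_{t,j}$ be the largest $K\ge1$ with the following two properties: $[t-K,t+K]\subseteq[0,T-1]$, and $(t,j)$ is the only packet of $\mathcal N_j$ missed in these rounds. Put $K_{t,j}=0$ if there is no such $K$.

During the $K_{t,j}$ rounds before $t$, the entry $h_u(j)$ equals $(Av_t+e_i)(j)$. During the $K_{t,j}$ rounds after $t$, it equals that value plus $A_{jj}\dot v_t(j)$. The sum of $h_u(j)^2$ over these rounds is therefore at least $\frac12K_{t,j}\,a_{\min}^2\,\dot v_t(j)^2$.

Each pair $(u,j)$ lies in at most two such windows. Together with (11) and $a_{\min}\le1$, this gives
$$\sum_{(t,j)\text{ missed}}(1+K_{t,j})\,\dot v_t(j)^2\le\frac{7\,\mathcal C}{a_{\min}^2}.\tag{12}$$

**Step 4: Proof of (ii).** First suppose $qT\ge1$. We test $h$ against a slowed-down random walk. Let
$$\pi_t=(I-qA/2)^te_i,\qquad R=\sum_{t<T}\pi_t(i).$$
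Then $\|\pi_t\|^2\le\pi_t(i)\le1$. For $x\in[0,1]$ we have $\sum_{t<T}(1-x)^t\ge T/(1+xT)$. Applying this to each eigenvalue gives
$$R\ge T\rho_i(qT),\qquad R\ge\frac{T}{1+qT}\ge\frac1{2q}.$$

Since $h_t=Av_t+e_i+\dot v_t/\kappa$, summation by parts yields
$$\sum_t\langle\pi_t,h_t\rangle=R+\sum_t\langle\psi_t,\dot v_t\rangle,\qquad \psi_t=\frac{\pi_t}{\kappa}+\frac2q(\pi_{t+1}-\pi_T).$$
In the eigenbasis of $A$ one sees that $\|\psi_t\|\le5\|\pi_t\|/q$. By Cauchy–Schwarz and (12),
$$R\le\sqrt{R\,\mathcal C}+\frac{\sqrt{7\,\Xi\,\mathcal C}}{a_{\min}},\qquad \Xi=\sum_{(t,j)\text{ missed}}\frac{\psi_t(j)^2}{1+K_{t,j}}.\tag{13}$$

It remains to bound $\Xi$. The event $K_{t,j}=K$ requires that $K=\min\{t,T-1-t\}$, or that another packet of $\mathcal N_j$ is missed in one of the rounds $t$ and $t\pm(K+1)$. Given $E_t(j)=1$, the second possibility has probability at most $3q\nu$.

Let $H=\sum_{K<\lceil1/q\rceil}(1+K)^{-1}$, so that $H\le C\log(2/q)$. For larger $K$ use $(1+K)^{-1}\le q$. Then
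$$\mathbb E\,\Xi\le\frac{25}{q^2}\cdot q\,\big[(3q\nu H+q)R+2H\big]\le200\,\nu HR .$$
With probability at least $1/2$ we thus have $\Xi\le400\nu HR$. On that event, (13) gives $\mathcal C\ge c\,a_{\min}^2R/(\nu H)$, and so $\mu_E\ge\mu_*$.

Now suppose $qT<1$. If $T<2\nu$, then $\mathcal C\ge1\ge T/(2\nu)$ by Step 2. Otherwise, with probability at least $1/2$, no packet of $\mathcal N_i$ is missed in the first $\lfloor T/(2\nu)\rfloor$ rounds. In those rounds $h_t(i)=1$, so $\mathcal C\ge T/(4\nu)$. Since $\rho_i\le1$, part (ii) follows in this case too. $\square$

### A.4 Proofs of Lemma 1 and Theorem 3

*Proof of Lemma 1.* Apply Lemma 4 to each column of (2), take expectations, and sum over $t$. This gives
$$\frac1T\sum_t\mathbb E\|Ay_t\|^2\le n\Gamma .$$
Consequently, $D_t=Ay_t+g_t+\sigma Z_t$ satisfies $\frac1T\sum_t\mathbb E\|D_t\|^2\le4n\Gamma$.

Let $\bar g_t=\frac1n\sum_j\nabla f_j(x_t(j))$, and let $\mathbb E_t$ denote expectation given the past. Since $\mathbf 1^\top A=0$ and the nodes sample independently,
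$$\mathbb E_t[\bar x_{t+1}-\bar x_t]=-\theta\gamma\,\bar g_t,$$
$$\mathbb E_t\|\bar x_{t+1}-\bar x_t\|^2\le(\theta\gamma)^2\Big(\|\bar g_t\|^2+\frac\Gamma n+\frac{1-p}{pn^2}\,\mathbb E_t\|D_t\|^2\Big).$$
Smoothness and $\theta\gamma L\le1$ now give
$$\mathbb E_tF(\bar x_{t+1})\le F(\bar x_t)-\frac{\theta\gamma}2\|\nabla F(\bar x_t)\|^2+\frac{\theta\gamma}2\|\nabla F(\bar x_t)-\bar g_t\|^2+\frac{L(\theta\gamma)^2}{2}\Big(\frac\Gamma n+\frac{1-p}{pn^2}\,\mathbb E_t\|D_t\|^2\Big).$$
Moreover, $\|\nabla F(\bar x_t)-\bar g_t\|^2\le\gamma^2L^2\|Ay_t\|^2/(n\lambda^2)$. Summing over $t$ bounds the average squared gradient by
$$\frac{2\Delta}{\kappa\gamma M}+\frac{\gamma^2L^2\Gamma}{\lambda^2}+\frac{4\kappa\gamma L\Gamma}{n}.$$
The lemma follows from $1/3\le\kappa\le1/2$. $\square$

*Proof of Theorem 3.* The parameters satisfy
$$\mu_0=\tfrac12\sqrt n\,\bar\mu,\qquad \gamma^2Ld\sigma^2=\frac{n\Delta}{M}.$$
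Substituting them, and using (1), gives
$$\rho_i\Big(\frac{qM}{\ell}\Big)-\frac1n\le\frac{\ell}{\lambda qM},\qquad \chi=\frac{NL\Delta}{4MU}+\sqrt{\frac{nN\ell L\Delta}{G^2M}},\qquad \epsilon_1\le\frac{C\ell\,\bar\mu\,nm}{b\sqrt M}.$$
For a large enough constant in (4), it follows that $M\ge\ell$ and $\epsilon_1\le\epsilon/4$, and that the last two terms in the parentheses of (3) sum to at most $1/\sqrt n$. Thus $\mu\le\bar\mu$ at every node. A Gaussian tail bound gives
$$\delta_{\bar\mu}(\epsilon/2)\le\exp\Big(-\frac12\Big(\frac{\epsilon}{2\bar\mu}-\frac{\bar\mu}2\Big)^2\Big)\le\frac\delta4 .$$
Theorem 1, applied at $\epsilon/2$, bounds every profile at $\epsilon$ by
$$e^{1/4}\big(\delta/4+3e^{1/2}\delta/10\big)<\delta .$$

For accuracy, (4) implies $\gamma L\le1$, $\Gamma\le2d\sigma^2$ and $M\ge nL\Delta/(\lambda^2U)$. The three terms of Lemma 1 are then at most $24U$, $16U$ and $2U$. $\square$

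### A.5 Proofs of Propositions 4 and 5

*Proof of Proposition 4.* Consider a pair $(t,k)$ with $B_t(i,k)=1$, and call it active. Suppose the eavesdropper hears the packet of node $i$ in round $t$. Suppose it also hears, for each $j\in\mathcal N_i$, the last earlier packet of $j$ containing coordinate $k$, if there is one. Then it knows $y_{t+1}(i,k)$ and $y_t(j,k)$ for all $j\in\mathcal N_i$. By (2), it recovers $g_t(i,k)+\sigma Z_t(i,k)$.

At most $\nu+1$ packets are needed, and the masks determine which ones. So recovery fails with probability at most $1/8$.

By Chebyshev's inequality, at least $dM/2$ pairs are active with probability at least $3/4$. By Markov's inequality, fewer than $dM/4$ active pairs fail with probability at least $1/2$. Hence at least $dM/4$ values are recovered with probability at least $1/4$.

Given $B$ and $E$, the recovered values are independent Gaussians of variance $\sigma^2$, and their means under the two datasets differ by $S/\sqrt d$. On the event above, their Gaussian parameter is at least $\mu_0/2$. $\square$

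*Proof of Proposition 5.* Let $\psi(0)=0$, and let $\psi'(u)$ be $Lu$ clipped to $[-G/(2\sqrt d),\,G/(2\sqrt d)]$. For $z\in\{\pm G/(2\sqrt d)\}^d$, define
$$f(x;z)=\sum_k\psi(x_k)-\langle z,x\rangle .$$
Assumption 1 holds. If every node holds $z$, then $F(0)-\inf F=G^2/(8L)$. Let $P_z$ be the law of the transcript in that case, and fix a reference record $z^0$.

The nodes' private randomness is independent. Therefore, with respect to a common dominating measure, the density of a transcript $\mathsf t$ on inputs $z_1,\dots,z_n$ factors as $\prod_jp_j(\mathsf t\mid z_j)$.

Let $O_j=\{\mathsf t:p_j(\mathsf t\mid z)>e^2p_j(\mathsf t\mid z^0)\}$. Replacing only the record of node $j$ by $z^0$ and using privacy gives $P_z(O_j)\le P_z(O_j)/e+\delta$. So $P_z(O_j)\le2\delta$, and for every event $O$,
$$P_z(O)\le e^{2n}P_{z^0}(O)+2n\delta .$$

Let $O_z$ be the event $\|\nabla f(\hat x;z)\|^2\le G^2/16$. Each coordinate with $\hat x_kz_k\le0$ contributes at least $G^2/(4d)$ to this squared norm. Thus $O_z$ allows at most $d/4$ such coordinates. For fixed $\hat x$ and uniformly random $z$, Hoeffding's inequality bounds the probability of this by $e^{-d/8}$.

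The average of $P_z(O_z)$ over $z$ is therefore at most $e^{2n-d/8}+1/4\le1/2$. For some $z$, the expected squared gradient norm is at least $G^2/32$. $\square$
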